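# The Optimal Rate of Simple Regret Reduction in Online Planning for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an interruptible Monte-Carlo planner can reduce its simple regret in a finite-horizon Markov decision process (MDP). Feldman and Domshlak showed that their algorithm BRUE errs with probability at most $ce^{-c'n}$ after $n$ samples. Here we determine the best worst-case exponent $c'$, up to a factor that tends to one as the horizon grows. It is an explicit function $I(\Delta)$ of the root gap $\Delta$, the number of actions $K$ and the horizon $H$ alone. No consistent anytime algorithm exceeds $I(\Delta)$, even when every action has at most two outcomes. A new anytime algorithm, with polynomial amortized time per sample, attains $(1-O(1/H))\,I(\Delta)$ simultaneously for all $\Delta\le H-O(\log H)$. For every $K$ and $H$, a simpler algorithm is within a factor $2/(1-\Delta^2)$ of optimal when $\Delta<1$.

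## 1. Introduction

In a finite MDP $\langle S,A,Tr,R\rangle$, an agent that takes action $a$ in state $s$ moves to $s'$ with probability $Tr(s,a,s')$ and earns $R(s,a,s')\in[0,1]$. Its goal is to maximize the expected reward over $H$ steps. When $S$ is very large, the agent can plan online: it simulates trajectories from its current state $s_0$ until it is interrupted, and then commits to one action.

Let $Q_H(s_0,a)$ be the value of taking $a$ and acting optimally afterwards, and let $V^*=\max_aQ_H(s_0,a)$. If $\hat a_n$ is the action recommended after $n$ trajectories, its *simple regret* is
$$r_n=V^*-Q_H(s_0,\hat a_n).$$
The *root gap* $\Delta$ is the smallest positive value of $V^*-Q_H(s_0,a)$. Since $\Delta\,\mathbb P\{r_n>0\}\le\mathbb Er_n\le H\,\mathbb P\{r_n>0\}$, expected simple regret and error probability have the same exponential rate.

Sparse sampling (Kearns, Mansour, & Ng, 1999a) cannot be interrupted, and UCT (Kocsis & Szepesvári, 2006) guarantees only a polynomial rate. Feldman and Domshlak (2012) introduced BRUE, and their main theorem is the bound $\mathbb P\{r_n>0\}\le ce^{-c'n}$ with
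$$c'=\frac{3d^{2H-2}p^{2H-1}}{2H\,16^{H-1}(H!)^2K^{2H}}.\tag{1}$$
Here $K$ bounds the number of actions per state, $p$ is the least positive transition probability, and $d$ is the least gap between a best and a second-best action. (They define $d$ at one step to go. Their proof uses it as a bound at every node, and we read it that way.) Later work improved (1), but to our knowledge the best possible exponent has not been identified.

We identify it here, leading constant included. For small gaps it is, as $K^H$ grows,
$$(1+o(1))\,\frac{2\Delta^2}{W},\qquad\text{where}\quad W=K^H+\frac{K^{H+1}-K^2}{(K-1)^2}\in[K^H,3K^H].\tag{2}$$
For general gaps it is the function $I$ of Definition 1. Our upper bounds hold at every finite $n$ and do not require a unique optimal policy. Their exponents do not involve $p$, $d$, the number of states, or the number of outcomes per action.

## 2. Monte-Carlo Planning and Its Known Rates

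A Monte-Carlo planner learns about $Tr$ only through *samples*: trajectories of length $H$ from $s_0$, whose actions it may choose adaptively and at random. An *anytime* planner is a single such process that holds a recommendation $\hat a_n$ after every $n$. It is *consistent* if $\mathbb P\{r_n>0\}\to0$ on every MDP. We assume that every state has exactly $K\ge2$ actions, which can be arranged by duplicating actions and adding zero-reward loops at sinks. Let $B$ bound the number of outcomes of an action.

Several planners have exponential guarantees. The journal analysis of BRUE (Feldman & Domshlak, 2014a) needs on the order of $H^4(BK)^H/\Delta^2$ simulator calls, as tabulated by Jonsson et al. (2020). MaxBRUE combines uniform sampling with Bellman backups (Feldman & Domshlak, 2014b). Entropy-regularized, Boltzmann and variance-driven searches converge exponentially with problem-dependent constants (Xiao et al., 2019; Painter et al., 2023; Luong et al., 2026).

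MDP-GapE (Jonsson et al., 2020) is given a tolerance $\epsilon$ and a confidence $\delta$. In the worst case its bound is
$$O\big(K^HB^{H-1}\epsilon^{-2}\,[\ln(1/\delta)+BH\ln(BK)]\big)\tag{3}$$
samples. Guarantees of this type can be made anytime at a logarithmic cost (Balagopalan et al., 2026). Shah et al. (2026) give gap-dependent bounds for tree MDPs, and Li, Nguyen, and Jun (2026) do so for max-min trees of depth two.

The best worst-case exponent that we know of comes from policy search. Importance weighting of uniformly random trajectories (Kearns, Mansour, & Ng, 1999b; see also Jia et al., 2023) gives an exponent of order $\Delta^2/(H^2K^H)$ in our reward scale. In the other direction, hiding a bandit in the leaves of a tree shows that a factor $K^H$ is necessary for small gaps (Krishnamurthy, Agarwal, & Langford, 2016). So the exponential dependence on $H$ is understood for small gaps. These arguments give neither the leading constant nor the rate as a function of the gap. Exact exponents have been studied for bandits (Komiyama, Tsuchiya, & Honda, 2022; Komiyama, Jang, & Honda, 2025).

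## 3. Rate-Optimal Simple Regret Minimization in MDPs

We work on the tree of histories.

- A *node* of depth $h$ is a feasible history $x=\langle s_0,a_1,s_1,\dots,a_h,s_h\rangle$, and the root is $x_0$. We write $\rho(x)$ for the product of the transition probabilities along $x$, and $R(x)$ for the reward of its last transition.
- An *edge* of *level* $h$ is a pair $e=(x,a)$ with $x$ of depth $h-1$. It leads to a child $x'$ with probability $Tr(x'\mid e)$. Its *weight* is $g(e)=\rho(x)\sum_{x'}Tr(x'\mid e)R(x')$.
- A deterministic *policy* $\pi$ is identified with the set of edges it can traverse. Its edges of level at most $D$ form the set $\pi^D$.

For a function $f$ on edges, put $f(U)=\sum_{e\in U}f(e)$. Then $g(\pi)$ is the value of $\pi$. This is the standard sequence form, which Shah et al. (2026) also use to share data between policies. Fix an optimal policy $\pi^*$, and let $\beta=\sum_{h=0}^{H-1}B^h$. A policy has at most $\beta$ edges, and there are at most $K^\beta$ policies.

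### 3.1 Two sources of error

A recommendation can be wrong because a good policy looks bad or because a bad policy looks good. The second kind of error is cheap to correct, since the planner can run the policy that looks good. The first is expensive, since the planner does not know where to look. The following function will turn out to be the cost of the first kind alone.

**Definition 1.** Let $w_h=K^{-h}-K^{-h-1}$ for $1\le h<H$, and $w_H=K^{-H}$. For $\lambda>0$ and $0<\epsilon<H$, let
$$\phi(\lambda)=\frac{\lambda}{1-e^{-\lambda}}-1-\ln\frac{\lambda}{1-e^{-\lambda}},\qquad
\Lambda_D(\theta)=\sum_{h=1}^Dw_h\,\phi(\theta/w_h),\qquad
I(\epsilon)=\sup_{\theta>0}\,[\theta\epsilon-\Lambda_H(\theta)].$$

The constant in (2) is $W=\sum_h1/w_h$. The numbers $w_h$ arise from summation by parts: if $z_0=0$, then
$$\sum_{h=1}^HK^{-h}(z_h-z_{h-1})=\sum_{h=1}^Hw_hz_h.\tag{4}$$

**Proposition 1.** *We always have $I(\epsilon)\ge2\epsilon^2/W$. If $\epsilon<1$, then $I(\epsilon)\le2\epsilon^2/((1-\epsilon^2)W)$. If $\epsilon\ge1$, then $I(\epsilon)\ge\frac12K^{\lfloor\epsilon\rfloor-H-1}$.*

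### 3.2 Exploration alone

Our first algorithm, $\mathsf{RR}$, cycles through the $K$ actions of each node in round-robin order on successive visits to that node. After $N$ samples, let $G(e)$ be the total immediate reward collected on edge $e$. If $e$ has level $h$, put
$$\hat g(e)=K^hG(e)/N.$$
$\mathsf{RR}$ recommends the first action of a policy maximizing $\hat g(\pi)$. The estimator is a round-robin form of per-decision importance sampling (Precup, Sutton, & Singh, 2000), and the algorithm is a close relative of MaxBRUE.

The maximization is the recursion $M(x)=\max_a[K^hG(x,a)+\sum_{x'}M(x')]$, where $x'$ ranges over the children of $(x,a)$ and $M=0$ at unvisited nodes. A sample changes these quantities only along its own path, so it costs $O(KH)$ operations.

**Theorem 2.** *For every finite MDP, every $\epsilon>0$ and every $n\ge1$, $\mathsf{RR}$ satisfies*
$$\mathbb P\{r_n\ge\epsilon\}\le(Ke^{8\epsilon})^{\beta}\,e^{-n\epsilon^2/W}.$$

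Thus $3K^H\epsilon^{-2}[\ln(1/\delta)+\beta(\ln K+8\epsilon)]$ samples suffice. This removes the factor $B^{H-1}$ from the confidence term of (3). For $H\ge2$, taking $\epsilon=d$ and using $B\le1/p$ shows that the bound drops below one within $1/c'$ samples, for the $c'$ of (1). It is therefore smaller than the bound for BRUE whenever the latter is nontrivial.

### 3.3 Audits and $\mathsf{RRA}$

$\mathsf{RR}$ is exposed to both sources of error. In a bandit, overestimates are removed by resampling the best-looking arms (Audibert, Bubeck, & Munos, 2010; Hassidim, Kupfer, & Singer, 2020). In an MDP, a huge number of best-looking policies can share the same overestimated edges, so a fixed shortlist does not work. We instead correct the edge estimates after each trial and plan again. Devoting separate effort to exploration and to evaluation follows the "separation of concerns" of Feldman and Domshlak.

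The algorithm $\mathsf{RRA}(\eta,L)$, round robin with audits, has parameters $\eta\in(0,1/8)$ and $L\in\mathbb N$. Let $N_1=\lceil HL/\eta^2\rceil$ and $N_{j+1}=\lceil(1+\eta)N_j\rceil$. In epoch $j$, it continues $\mathsf{RR}$ until $\mathsf{RR}$ has issued $N=N_j$ samples in total. It then sets $m=\lceil\eta^2N/(HL)\rceil$ and performs an *audit*, which does the following for each $D=1,\dots,H$.

1. Set $y(e)=\hat g(e)$ on edges of level at most $D$, and $y(e)=0$ on deeper edges.
2. For $i=1,\dots,L$:
   - Choose a policy $\pi_{D,i}$ maximizing $y(\pi)$.
   - Issue $m$ fresh samples following $\pi_{D,i}$. For $e\in\pi_{D,i}$, let $\tilde g_{D,i}(e)$ be the reward they collect on $e$, divided by $m$.
   - Overwrite $y(e)\leftarrow\tilde g_{D,i}(e)$ for all $e\in\pi_{D,i}$ of level at most $D$.

Among the $HL$ policies tried, the audit selects one with the largest mean return $\tilde g_{D,i}(\pi_{D,i})$. The first action of this policy is the recommendation until the next audit ends. Before the first audit ends, the recommendation is arbitrary. Audit samples count towards $n$, but they do not affect $G$ or the round-robin counters.

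Only visited nodes need to be stored, since $y=0$ elsewhere and a default action can be used there. An audit makes $HL$ passes over $O(HN)$ nodes, so the amortized cost is $O(KH^2L/\eta)$ operations per sample. The algorithm is not given $n$, $\epsilon$, $\Delta$, $B$, $p$ or $d$.

## 4. Upper Bounds on Simple Regret with $\mathsf{RRA}$

Our main upper bound is Theorem 3. This section describes the structure of its proof, and Appendix A supplies the details.

**Theorem 3.** *Run $\mathsf{RRA}(\eta,L)$ on a finite MDP, and let $c=3HL(eK)^{L\beta}$.*

*(a) If $L=\lceil2^{24}K^3/\eta^4\rceil$, then for all $n$ and all $0<\epsilon\le H-50\log_2(H/\eta)$,*
$$\mathbb P\{r_n\ge\epsilon\}\le c\,e^{-(1-8\eta)I(\epsilon)\,n}.$$

*(b) If $L=\lceil256/\eta^2\rceil$ and $W\ge64H^3L^3/\eta^4$, then for all $n$ and all $0<\epsilon\le1$,*
$$\mathbb P\{r_n\ge\epsilon\}\le c\,e^{-(1-8\eta)\,2\epsilon^2n/W}.$$

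Taking $\epsilon=\Delta$ bounds the error probability, and multiplying by $H$ bounds $\mathbb Er_n$. Part (a) covers nearly all gaps when the horizon is long. For $\Delta=\alpha H$ with fixed $\alpha\in(0,1)$, its exponent is at least of order $K^{-(1-\alpha)H-2}$, which is exponentially larger than the rates in Section 2. Part (b) covers small gaps whenever $K^H$ is large, including short horizons with many actions.

The theorem follows from a bound for a single audit.

**Lemma 4.** *Let $\epsilon,\theta,J>0$ and $D\in\{1,\dots,H\}$ satisfy*

1. $\theta(\epsilon-H+D)-\Lambda_D(\theta)\ge(1-\eta)J$,
2. $L\ge32\eta^{-2}\,\theta K^D\max\{1,\theta/J\}$,
3. $\theta^2/J\le\eta^4/(8H^3L^3)$.

*Then the audit performed after $N$ samples of $\mathsf{RR}$ recommends an action with simple regret at least $\epsilon$ with probability at most $c\,e^{-(1-3\eta)JN}$.*

To prove it, we split the regret into three error terms. Let $\mathcal U$ be the family of all unions $\pi_1^D\cup\dots\cup\pi_L^D$ of $L$ truncated policies, and define
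$$X=\max_{U\subseteq(\pi^*)^D}(g-\hat g)(U),\qquad
Y=\max_{U\in\mathcal U}(\hat g-g)(U),\qquad
Z=\max_{D',i}\sum_{e\in\pi_{D',i}}|\tilde g_{D',i}(e)-g(e)|.$$

**Lemma 5.** *The policy $\hat\pi$ selected by the audit satisfies*
$$V^*-g(\hat\pi)\le(H-D)+X+Y/L+(L+1)Z.$$

The overestimate $Y$ is divided by $L$ because an edge can mislead the audit only once. The underestimate $X$ is not reduced, so it needs a sharp bound.

**Lemma 6.** *For every policy $\pi$, every $U\subseteq\pi^D$, every $\theta>0$ and either sign,*
$$\ln\mathbb E\,e^{\pm N\theta(\hat g-g)(U)}\le N\Lambda_D(\theta)+2\theta K^D\beta.$$

For $Y$, it is enough that the variance grows only linearly in $L$.

**Lemma 7.** *For every $U\in\mathcal U$ and $0<t\le1/(2K^D)$,*
$$\ln\mathbb E\,e^{Nt(\hat g-g)(U)}\le8Nt^2LK^D+L\beta.$$

## 5. Lower Bounds on Simple Regret

**Theorem 8.** *Let $K\ge2$, $H\ge1$ and $0<\epsilon<H$. There is a family of $K^H$ MDPs, each with $B\le2$, rewards in $\{0,1\}$, a unique optimal root action and root gap at least $\epsilon$, with the following properties.*

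*(a) Every consistent anytime planner satisfies, on some member of the family,*
$$\limsup_{n\to\infty}\tfrac1n\ln\mathbb P\{r_n\ge\epsilon\}\ge-I(\epsilon).$$

*(b) Every planner, even one that is given $n$ and the family, satisfies the same with $\frac K{K-1}I(\epsilon)$ in place of $I(\epsilon)$.*

The proof is in Appendix B. As in earlier lower bounds, one action sequence is better than the rest. The new ingredient is the reward process. It correlates the $H$ rewards so that the likelihood ratio of every prefix takes just two values, namely those that are extremal for $\phi$ at that level.

Let $c^*(\Delta)$ be the supremum of the exponents $c'$ for which some consistent anytime planner has error probability $O(e^{-c'n})$ on each finite MDP with $K$ actions, horizon $H$ and root gap at least $\Delta$.

**Corollary 9.**

*(a) For all $K$, $H$ and $\Delta<1$, we have $\ \Delta^2/W\le c^*(\Delta)\le2\Delta^2/((1-\Delta^2)W)$.*

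*(b) For $H>8$ and $0<\Delta\le H-100\log_2H$, we have $\ (1-8/H)\,I(\Delta)\le c^*(\Delta)\le I(\Delta)$.*

*(c) If $K^H\to\infty$ and $\Delta\to0$ in any manner, then $c^*(\Delta)=(1+o(1))\,2\Delta^2/W$.*

**Proof.** The upper bounds follow from Theorem 8(a) and Proposition 1. The lower bounds follow, respectively, from Theorem 2, from Theorem 3(a) with $\eta=1/H$, and from Theorem 3(b). In the last case $\eta$ can tend to zero because $W/H^3\to\infty$. Each algorithm is consistent because its bound holds for arbitrarily small $\epsilon$. ∎

## 6. Summary

We have shown that $I(\Delta)$ is the optimal worst-case exponent for anytime Monte-Carlo planning, up to a factor that tends to one with the horizon. Round-robin exploration attains it when a small fraction of the samples is spent on auditing the policies that look best.

Some questions remain. The numerical constants in Theorem 3 are large, so it is a statement about large trees, and we have not evaluated the algorithms empirically. For small trees and small gaps, a factor of about two remains between our bounds. We do not claim that the prefactor $c$ is optimal. Finally, the results concern the worst case, and particular MDPs can admit faster rates.

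## Appendix A. Proofs of Theorems 2 and 3

We first collect properties of $\phi$. It is the convex conjugate of the sharp form of Pinsker's inequality (see Fedotov, Harremoës, & Topsøe, 2003), but we derive what we need directly. Write $\mathrm{kl}$ for the Bernoulli relative entropy, and let
$$\ell^-(\lambda)=\frac{1-e^{-\lambda}}\lambda,\qquad\ell^+(\lambda)=\frac{e^\lambda-1}\lambda.$$
These are the averages of $e^{-s}$ and $e^s$ over $[0,\lambda]$. So $\ell^-<1$ is decreasing and $\ell^+>1$ is increasing.

Define $\mu=\mu(\lambda)$ by $1-\mu+\mu e^{-\lambda}=\ell^-$. Since $e^{-\lambda}<\ell^-\le(1+e^{-\lambda})/2$, we have $\mu\in[1/2,1)$. Put $\nu=\mu/\ell^+$, so that $1-\nu=(1-\mu)/\ell^-$.

**Fact 10.**

*(a) $\phi(\lambda)=\max_{\alpha\in[0,1]}[\lambda\alpha+\ln(1-\alpha+\alpha e^{-\lambda})]$. Hence $\phi$ is convex, $\phi(\lambda)\le\min\{\lambda,\lambda^2/8\}$, and $\ln\mathbb Ee^{\pm\lambda(f-\mathbb Ef)}\le\phi(\lambda)$ for every random variable $f\in[0,1]$.*

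*(b) $\phi'=\mu-\nu$ and $\lambda\phi'-\phi=\mathrm{kl}(\nu,\mu)$.*

*(c) If $\lambda\le1$, then $\mathrm{kl}(\nu,\mu)\ge\lambda^2/18$. If $\lambda\ge1$, then $1-\phi'\le1-\phi/\lambda\le2/\sqrt\lambda$.*

**Proof.** (a) The bracket is concave in $\alpha$ and stationary at $\mu$, where it equals $\lambda\mu+\ln\ell^-=\phi(\lambda)$. For each $\alpha$ it is convex in $\lambda$ and at most $\lambda$. By Hoeffding's lemma it is also at most $\lambda^2/8$. For the last claim, apply $e^{-\lambda f}\le1-f+fe^{-\lambda}$ to $f$ and to $1-f$.

(b) Differentiating at the maximizer gives $\phi'=\mu-\mu e^{-\lambda}/\ell^-=\mu-\nu$. Also,
$$\mathrm{kl}(\nu,\mu)=-\nu\ln\ell^+-(1-\nu)\ln\ell^-=-\lambda\nu-\ln\ell^-=\lambda\phi'-\phi.$$

(c) If $\lambda\le1$, then $\ell^+\ge1+\lambda/2$ gives $\mu-\nu=\mu(1-1/\ell^+)\ge\lambda/6$, and Pinsker's inequality applies. If $\lambda\ge1$, taking $\alpha=1-1/\lambda$ in (a) gives $\phi\ge\lambda-1-\ln\lambda\ge\lambda-2\sqrt\lambda$. Finally, $\phi'\ge\phi/\lambda$ by (b). ∎

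The derivative $\phi'$ tends to $0$ at $0$ and to $1$ at infinity. So the supremum defining $I(\epsilon)$ is attained at some $\theta>0$. With $\lambda_h=\theta/w_h$, $\mu_h=\mu(\lambda_h)$ and $\nu_h=\nu(\lambda_h)$, Fact 10(b) gives
$$\sum_h(\mu_h-\nu_h)=\epsilon,\qquad I(\epsilon)=\sum_hw_h\,\mathrm{kl}(\nu_h,\mu_h).\tag{5}$$
We have $\lambda_{h+1}=K\lambda_h$ for $h\le H-2$ and $\lambda_H=(K-1)\lambda_{H-1}$. In particular, the $\lambda_h$ are nondecreasing.

### Proof of Proposition 1

The first claim follows from $\Lambda_H(\theta)\le\theta^2W/8$.

For the second, Jensen's inequality gives $\ln(1-\alpha+\alpha e^{-\lambda})\ge-\lambda\alpha'-\mathrm{kl}(\alpha',\alpha)$. Taking $\alpha=(1+t)/2$ and $\alpha'=(1-t)/2$, with $0<t<1$, yields
$$\lambda t-\phi(\lambda)\le t\ln\frac{1+t}{1-t}\le\frac{2t^2}{1-t^2}.$$
Apply this with $\lambda=\lambda_h$ and $t=\epsilon/(w_hW)\le\epsilon$, multiply by $w_h$, and sum over $h$.

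For the third, let $D=H-\lfloor\epsilon\rfloor+1$. Use $\phi\le\lambda^2/8$ on levels up to $D$ and $\phi\le\lambda$ on the rest. Since $\sum_{h\le D}1/w_h\le4K^D$, we get $I(\epsilon)\ge\sup_\theta[\theta-\theta^2K^D/2]=K^{-D}/2$. ∎

### Exponential moments under round-robin sampling

Attach to each edge an independent i.i.d. sequence of outcomes, which $\mathsf{RR}$ consumes in order. What happens below a node in its first $N$ visits then depends only on the sequences in its subtree.

**Proposition 11.** *Let $U$ be a set of edges of level at most $D$ that contains all ancestors of its edges. Let $F$ be a function on nodes with $|F(x')|\le tK^h$ if $x'$ is a child of a level-$h$ edge in $U$, and $F(x')=0$ otherwise. Put $u=0$ at depth $H$, and*
$$v(e)=\ln\sum_{x'}Tr(x'\mid e)\exp\big(F(x')+u(x')\big),\qquad u(x)=\frac1K\sum_av(x,a).$$
*If $T_N$ is the sum of $F$ along the first $N$ samples of $\mathsf{RR}$, then $\ln\mathbb Ee^{T_N}\le Nu(x_0)+2tK^D|U|$.*

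**Proof.** Let $T_N(x)$ be the sum of $F$ collected strictly below $x$ in its first $N$ visits. Let $C(x)$ be the sum of $|v(e)|$ over the edges in the subtree of $x$. We show by backward induction that, for all $N\ge0$,
$$\ln\mathbb Ee^{T_N(x)}\le Nu(x)+C(x).$$

This is trivial at depth $H$. At any other node, action $a$ is used a deterministic number $N_a$ of times, with $|N_a-N/K|\le1$. Condition on the outcomes of these $N$ transitions. The visit counts of the children are then fixed, and their subtrees are independent. Apply the induction hypothesis to each child and average over the $N$ independent outcomes. This gives
$$\ln\mathbb Ee^{T_N(x)}\le\sum_aN_av(x,a)+\sum_{x'}C(x')\le Nu(x)+C(x).$$

Finally, $v=0$ outside $U$. On a level-$h$ edge of $U$, induction gives $|v|\le t(K^h+\dots+K^D)\le2tK^D$. Hence $C(x_0)\le2tK^D|U|$. ∎

### Proof of Lemma 6

Apply Proposition 11 to the edge set $\pi^D$. Take $F(x')=\pm\theta K^hR(x')$ at children of level-$h$ edges in $U$, and $F=0$ elsewhere. Then $T_N=\pm N\theta\hat g(U)$, so it suffices to prove
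$$u(x_0)\le\pm\theta g(U)+\Lambda_D(\theta).$$

Let $P$ be the law of a trajectory $x_0,\dots,x_H$ under $\pi$. Let $f_h=R(x_h)$ if its $h$-th edge lies in $U$, and $f_h=0$ otherwise. Then $\sum_h\mathbb E_Pf_h=g(U)$.

At a node $x$ reached by $\pi$, only the edge chosen by $\pi$ can have $v\ne0$, so that edge has $v=Ku(x)$. Therefore, multiplying each transition probability by $\exp(F(x_h)+u(x_h)-Ku(x_{h-1}))$ defines a probability law $\tilde P$.

Let $z_h$ be the logarithm of $d\tilde P/dP$ on the first $h$ steps. Then
$$K^{-h}(z_h-z_{h-1})=\pm\theta f_h+K^{-h}u(x_h)-K^{-(h-1)}u(x_{h-1}).$$
Summing over $h$ and using (4) gives, on every trajectory,
$$u(x_0)=\sum_hw_h\big(\pm(\theta/w_h)f_h-z_h\big).$$
Take expectations under $\tilde P$ and apply Jensen's inequality to each term:
$$u(x_0)\le\sum_hw_h\ln\mathbb E_{\tilde P}\,e^{\pm(\theta/w_h)f_h-z_h}=\sum_hw_h\ln\mathbb E_P\,e^{\pm(\theta/w_h)f_h}.$$
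The terms with $h>D$ vanish. By Fact 10(a), each other term is at most $\pm\theta\,\mathbb E_Pf_h+w_h\phi(\theta/w_h)$. ∎

### Proof of Theorem 2

If $r_n\ge\epsilon$, some policy $\pi$ with a suboptimal first action has $g(\pi)\le V^*-\epsilon$ and $\hat g(\pi)\ge\hat g(\pi^*)$. For a fixed such $\pi$, the two estimates are independent, because they use different root actions and the root counts are deterministic. Markov's inequality and Lemma 6 with $D=H$ give
$$\mathbb P\{\hat g(\pi)\ge\hat g(\pi^*)\}\le\exp\big(-n\theta\epsilon+n\theta^2W/4+4\theta K^H\beta\big).$$
Take $\theta=2\epsilon/W$, use $W\ge K^H$, and sum over at most $K^\beta$ policies. ∎

### Proof of Lemma 7

Apply Proposition 11 to $U$, with $F(x')=tK^hR(x')$ at children of its level-$h$ edges. Then $T_N=Nt\hat g(U)$, and $2tK^D|U|\le L\beta$.

Consider a single trajectory with uniformly random actions, with edges $e_1,\dots,e_H$, and let $\Phi=\sum_hK^hR(x_h)\mathbf 1\{e_h\in U\}$. Since $e^{u(x)}\le\frac1K\sum_ae^{v(x,a)}$, backward induction gives $e^{u(x_0)}\le\mathbb Ee^{t\Phi}$.

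This trajectory traverses a level-$h$ edge $(x,a)$ with probability $\rho(x)K^{-h}$. Hence $\mathbb E\Phi=g(U)$ and $\mathbb P\{e_h\in U\}\le LK^{-h}$. If $h$ is the last level with $e_h\in U$, then $\Phi\le2K^h$. It follows that $0\le t\Phi\le1$ and
$$\mathbb E\Phi^2\le\sum_{h\le D}4K^{2h}\cdot LK^{-h}\le8LK^D.$$
The inequality $e^s\le1+s+s^2$ on $[0,1]$ now gives $u(x_0)\le tg(U)+8t^2LK^D$. ∎

### Proof of Lemma 5

Write $\pi_i=\pi_{D,i}$ and $U_i=\pi_1^D\cup\dots\cup\pi_i^D$, with $U_0=\emptyset$. At the start of round $i$, we have $\sum_{e\in U_{i-1}}|y(e)-g(e)|\le(L-1)Z$, and $y=\hat g$ on all other edges of level at most $D$. By the choice of $\pi_i$,
$$g((\pi^*)^D)-g(\pi_i^D)\le(y-g)(\pi_i^D)-(y-g)((\pi^*)^D).$$

We bound the right-hand side in three parts.

- Each edge of $U_{i-1}$ has coefficient $-1$, $0$ or $1$, so these edges contribute at most $(L-1)Z$.
- The remaining edges of $\pi_i^D$ contribute $(\hat g-g)(U_i\setminus U_{i-1})$.
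- The remaining edges of $(\pi^*)^D$ contribute at most $X$.

Since $g((\pi^*)^D)\ge V^*-(H-D)$ and $g(\pi_i^D)\le g(\pi_i)$, we obtain
$$V^*-g(\pi_i)\le(H-D)+X+(\hat g-g)(U_i\setminus U_{i-1})+(L-1)Z.$$
The sets $U_i\setminus U_{i-1}$ partition $U_L\in\mathcal U$, so for some $i$ the third term is at most $Y/L$. Every mean return in the audit is within $Z$ of its policy's value, so $g(\hat\pi)\ge g(\pi_i)-2Z$. ∎

### Proof of Lemma 4

Let $\tau=\eta J/\theta$. The simple regret is at most $V^*-g(\hat\pi)$. If it is at least $\epsilon$, then by Lemma 5 one of the following three events occurs.

*The event $X\ge\epsilon-H+D-2\tau$.* Apply Lemma 6 to each of the at most $2^\beta$ subsets of $(\pi^*)^D$. Condition 2 gives $2\theta K^D\le L$. By condition 1, the probability is at most $2^\beta e^{L\beta}e^{-(1-3\eta)JN}$.

*The event $Y\ge L\tau$.* Take $t=2\theta/(\eta L)$, so that $tL\tau=2J$. Condition 2 gives both $2tK^D\le1$ and
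$$8t^2LK^D=\frac{32\theta^2K^D}{\eta^2L}\le J.$$
By Lemma 7 and $|\mathcal U|\le K^{L\beta}$, the probability is at most $(eK)^{L\beta}e^{-JN}$.

*The event $Z\ge\tau/(2L)$.* Condition on the past at the start of a round. That round's sum of absolute errors is a maximum over at most $2^\beta$ assignments of signs to edges. Each assignment gives the centered mean of $m$ i.i.d. variables in $[-H,H]$. By Hoeffding's inequality and condition 3, the probability is at most
$$HL\,2^\beta\exp\Big(-\frac{m\tau^2}{8H^2L^2}\Big)\le HL\,2^\beta\exp\Big(-\frac{\eta^4J^2N}{8\theta^2H^3L^3}\Big)\le HL\,2^\beta e^{-JN}.$$

The three bounds sum to at most $c\,e^{-(1-3\eta)JN}$. ∎

### Proof of Theorem 3

*Conditions of Lemma 4 for part (b).* Take $D=H$, $\theta=4\epsilon/W$ and $J=2\epsilon^2/W$. Condition 1 follows from $\Lambda_H(\theta)\le\theta^2W/8$. Conditions 2 and 3 follow from $\theta K^H\le4$, $\theta^2/J=8/W$ and $K^H\le W$.

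*Conditions of Lemma 4 for part (a).* Take $J=I(\epsilon)$ and $\theta$ as in (5). By Fact 10(c) and the growth of the $\lambda_h$, every $s\ge1$ satisfies
$$\sum_{h:\lambda_h>s}\Big(1-\frac{\phi(\lambda_h)}{\lambda_h}\Big)\le\frac2{\sqrt s}\Big(1+\sum_{i\ge0}2^{-i/2}\Big)\le\frac9{\sqrt s}.\tag{6}$$

Let $k$ be the number of levels with $\lambda_h\le1$. By (5), (6) and Fact 10(c),
$$H-\epsilon=\sum_h(1-\phi'(\lambda_h))\le k+9,$$
and so $k\ge1$. Keeping only level $k$ in the formula for $I(\epsilon)$ in (5) gives
$$J/\theta\ge\lambda_k/18.\tag{7}$$
Hence $\theta^2/J\le18w_k\le18K^{9-(H-\epsilon)}$. Condition 3 therefore holds if $K^{H-\epsilon}\ge144K^9H^3L^3\eta^{-4}$. Since $L\le2^{25}K^3\eta^{-4}$, the base-$K$ logarithm of the right-hand side is at most
$$101+16\log_2(H/\eta)\le50\log_2(H/\eta)\le H-\epsilon.$$

Now put $s=(162K/\eta)^2$, and let $D\ge k$ be the number of levels with $\lambda_h\le s$. Note that $\theta K^D\le\lambda_D$, and that the left-hand side of condition 1 equals
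$$J-\theta\sum_{h>D}\big(1-\phi(\lambda_h)/\lambda_h\big).$$
There are two cases.

- If $k=H$, the sum is empty, so condition 1 holds. By (7), $\lambda_D\max\{1,\theta/J\}\le18$, which gives condition 2.
- If $k<H$, then $\lambda_k>1/K$, and (7) gives $\theta/J\le18K$. By (6), the subtracted term is at most $\theta\eta/(18K)\le\eta J$, which gives condition 1. Condition 2 follows from $32\eta^{-2}\cdot s\cdot18K\le2^{24}K^3\eta^{-4}$.

*From audits to arbitrary times.* Audit $j$ uses $HLm\le2\eta^2N_j$ samples, and $\sum_{i\le j}N_i\le(1+\eta)N_j/\eta$. So epoch $j$ ends by time $(1+3\eta)N_j$. If $j$ is the last epoch completed by time $n$, then
$$n\le(1+3\eta)N_{j+1}\le(1+3\eta)(1+2\eta)N_j,$$
and hence $N_j\ge(1-5\eta)n$. Lemma 4 gives $\mathbb P\{r_n\ge\epsilon\}\le c\,e^{-(1-8\eta)Jn}$.

If no epoch is complete, then $n\le4HL/\eta^2$. In both parts $J/\theta\le H$, so condition 3 gives $J\le\eta^4/(8HL^3)$. Thus $Jn\le1$, and the claimed bound exceeds one. ∎

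## Appendix B. Proof of Theorem 8

*Two reward processes.* Take $\lambda_h,\mu_h,\nu_h$ from (5), and write $I=I(\epsilon)$. Put $\ell_h(1)=\ell^+(\lambda_h)$, $\ell_h(0)=\ell^-(\lambda_h)$ and $\ell_0\equiv1$.

Because the $\lambda_h$ are nondecreasing, $\ell_{h-1}(b)\in[\ell_h(0),\ell_h(1)]$ for $b\in\{0,1\}$. So there is a unique Markov kernel $P_h^0$ on $\{0,1\}$ with
$$\sum_{b'}P^0_h(b'\mid b)\,\ell_h(b')=\ell_{h-1}(b).$$
It follows that $P^1_h(b'\mid b)=P^0_h(b'\mid b)\,\ell_h(b')/\ell_{h-1}(b)$ is also a Markov kernel.

Starting from $b_0=0$, these kernels define two laws for bits $b_1,\dots,b_H$. The likelihood ratio of $P^1$ to $P^0$ on the first $h$ bits is $\ell_h(b_h)$, a martingale of mean one under $P^0$. Since $\nu_h\ell_h(1)+(1-\nu_h)\ell_h(0)=1$, this forces
$$P^0\{b_h=1\}=\nu_h,\qquad P^1\{b_h=1\}=\nu_h\ell_h(1)=\mu_h.$$

*The MDPs.* The state after $h$ steps is $(a_1,\dots,a_h,b_h)$, and the reward of step $h$ is $b_h$. In the reference MDP $M_0$, step $h$ uses $P^0_h$ regardless of the actions. For $\sigma\in\{1,\dots,K\}^H$, the MDP $M_\sigma$ uses $P^1_h$ if $(a_1,\dots,a_h)=(\sigma_1,\dots,\sigma_h)$, and $P^0_h$ otherwise.

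In $M_\sigma$, root action $\sigma_1$ has value at least $\sum_h\mu_h$, and every other root action has value $\sum_h\nu_h$. By (5), the root gap is at least $\epsilon$. The family in the theorem is $\{M_\sigma\}$. We write $\mathbb P_0$ and $\mathbb P_\sigma$ for the laws of the planner's run.

*Change of measure.* The log-likelihood ratio of one sample under $M_\sigma$ against $M_0$ is
$$\sum_h\mathbf 1\{a_1=\sigma_1,\dots,a_h=\sigma_h\}\big(\ln\ell_h(b_h)-\ln\ell_{h-1}(b_{h-1})\big).\tag{8}$$
By (4), its average over $\sigma$ is $-\xi$, where $\xi=-\sum_hw_h\ln\ell_h(b_h)$. This does not depend on the actions. Under $\mathbb P_0$, the values $\xi_1,\xi_2,\dots$ of successive samples are therefore i.i.d. and bounded, and by (5) their mean is $I$.

Let $E$ be any event determined by the first $n$ samples and the planner's internal randomness. For every $\zeta>0$, Jensen's inequality gives
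$$\max_\sigma\mathbb P_\sigma(E)\ge\mathbb E_0\big[\mathbf 1_E\,e^{-\sum_{i\le n}\xi_i}\big]\ge e^{-n(I+\zeta)}\Big(\mathbb P_0(E)-\mathbb P_0\Big\{\sum_{i\le n}\xi_i>n(I+\zeta)\Big\}\Big).\tag{9}$$
The last probability is exponentially small in $n$, by Hoeffding's inequality.

*Part (a).* Let $E_n=\{\hat a_{n-1}\ne\hat a_n\}$. We first show that consistency implies
$$\limsup_n\tfrac1n\ln\mathbb P_0(E_n)=0.\tag{10}$$

Suppose instead that $\mathbb P_0(E_n)\le e^{-2\gamma n}$ for some $\gamma>0$ and all $n>n_0$. Increase $n_0$ so that $\sum_{n>n_0}e^{-\gamma n}\le1/4$.

Fix a root action $a$, and modify $M_0$ by raising the probability of $b_1=1$ under $a$ by a small $\omega>0$. By the martingale property, $P^0\{b_h=1\mid b_1\}$ is increasing in $b_1$ for every $h$. So $a$ becomes the unique optimal action.

For small $\omega$, the likelihood ratio of each sample against $M_0$ is at most $e^\gamma$. In the modified MDP, the recommendation therefore changes after time $n_0$ with probability at most $1/4$. By consistency, $\hat a_{n_0}=a$ with probability at least $3/4$. Letting $\omega\to0$ with $n_0$ fixed gives $\mathbb P_0\{\hat a_{n_0}=a\}\ge3/4$. This cannot hold for two different actions $a$, which proves (10).

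Apply (9) to $E_n$ along a subsequence realizing (10), and let $\zeta\to0$. Since the family is finite, some $\sigma$ satisfies $\limsup_n\frac1n\ln\mathbb P_\sigma(E_n)\ge-I$. In $M_\sigma$, at least one of any two different recommendations is wrong, so
$$\mathbb P_\sigma(E_n)\le\mathbb P_\sigma\{r_{n-1}\ge\epsilon\}+\mathbb P_\sigma\{r_n\ge\epsilon\}.$$
Part (a) follows.

*Part (b).* Some action $a$ has $\mathbb P_0\{\hat a_n=a\}\ge1/K$ for infinitely many budgets $n$. Average (8) only over those $\sigma$ with $\sigma_1\ne a$, for which recommending $a$ is wrong. For sample $i$, this average is $-\frac K{K-1}\chi_i\xi_i$, where $\chi_i$ indicates that the sample's first action differs from $a$.

The first action is chosen before the sample's bits are drawn. So under $\mathbb P_0$, the sum $\sum_i\chi_i(\xi_i-I)$ is a martingale with bounded increments. Hence $\sum_{i\le n}\chi_i\xi_i\le n(I+\zeta)$ with probability $1-o(1)$. As in (9), along these budgets,
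$$\max_{\sigma:\,\sigma_1\ne a}\mathbb P_\sigma\{\hat a_n=a\}\ge\Big(\frac1K-o(1)\Big)\exp\Big(-\frac K{K-1}\,n(I+\zeta)\Big).$$
Letting $\zeta\to0$ completes the proof. ∎
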